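# The Growing-Threshold Hierarchical RLS and the Oracle Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hierarchical recursive least squares (HRLS) of Slavakis is a convex recursion that was observed to estimate sparse systems as accurately as a non-convex scheme. This paper determines its asymptotic error, shows that the advantage is temporary, and makes it permanent. The constant threshold $\lambda$ is replaced by $\lambda n^p$, and a sharp transition is established at $p=1/2$. For $p<1/2$, which includes the original method, HRLS is asymptotically equivalent to the classical RLS. For $p=1/2$, its scaled error is a Gaussian vector projected onto a random cone. On an interval of exponents above $1/2$, it is asymptotically equivalent to the oracle least-squares estimator that knows the true model, and it identifies the support, jump set or rank almost surely in finite time. The theory covers every Lipschitz semialgebraic convex regularizer, dependent inputs, and singular correlation matrices for which the hierarchical task has a sharp solution. No irrepresentable condition, reweighting or stopping rule is needed. The limiting learning curve of the original method, for large $\lambda$, is also derived.

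## I. Introduction

### A. Problem statement

Data $(a_n,b_n)\in\mathbb R^D\times\mathbb R$ arrive sequentially from the model $b_n=a_n^\top\theta_*+\eta_n$, with noise variance $\sigma^2$. Let
$$R_n:=\frac1n\sum_{k\le n}a_ka_k^\top,\quad r_n:=\frac1n\sum_{k\le n}b_ka_k,\quad l_n(x):=\frac1{2n}\sum_{k\le n}(a_k^\top x-b_k)^2, \tag{1}$$
and $R:=\lim_nR_n$. Given a convex regularizer $g$, the system $\theta_*$ is assumed to solve the hierarchical least-squares task of [1]:
$$\min_x\ g(x)\quad\text{s.to}\quad Rx=R\theta_*. \tag{HLS}$$
Define
$$\mathcal Y:=\operatorname{ran}R,\qquad \mathcal C:=\partial g(\theta_*),\qquad \mathcal K:=\mathcal C\cap\mathcal Y,\qquad \mathcal S:=(\mathcal C-\mathcal C)^\perp, \tag{2}$$
and let $P$ and $P_{\mathcal S}$ be the orthogonal projections onto $\mathcal Y$ and $\mathcal S$. The set $\mathcal K$ collects the multipliers of (HLS). The *model subspace* $\mathcal S$ describes the structure that $g$ promotes at $\theta_*$. A user who knew this structure would compute the *oracle estimate*
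$$\hat\theta_n:=\arg\min\{l_n(x)\mid x\in\theta_*+\mathcal S\}. \tag{3}$$

The question is whether a recursion that takes one gradient step and one proximal step per datum, with a fixed convex $g$, can match (3) without knowing $\mathcal S$.

### B. Case study: Sparse, piecewise-constant and low-rank systems

For $g=\|\cdot\|_1$, the subspace $\mathcal S$ consists of the vectors supported within $\operatorname{supp}\theta_*$, and (3) is the genie-aided RLS. For the one-dimensional total variation, $\mathcal S$ consists of the vectors that jump only where $\theta_*$ does. For the nuclear norm, it is the tangent space at $\theta_*$ to the matrices of the same rank.

In each case, the scaled excess prediction error $n(x-\theta_*)^\top R(x-\theta_*)/\sigma^2$ has limit law $\chi^2_{\dim\mathcal S}$ for the oracle and $\chi^2_{\operatorname{rank}R}$ for RLS. With $10$ active taps out of $100$, the means of these laws differ by $10$ dB.

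### C. Prior art

HRLS was introduced in [1], where its $\ell_1$ version performed on a par with the non-convex $\ell_0$-RLS. The guarantee in [1, Cor. 1] concerns cluster points, and it assumes a non-singular $R$ and a summability condition involving the iterates. It gives no rate and does not account for the observed accuracy.

Penalized least squares does not supply an explanation. The LASSO lacks the oracle property [2], [3], and model selection by convex penalties rests on an irrepresentable condition that couples $R$ with $\theta_*$ [4], [5]. For the population task (HLS), Fadili *et al.* [6] show that without this condition the selected model lies between the true one and a possibly larger one.

The known remedies use non-convex penalties [2], weights from a pilot estimate [3], [7], or a second estimation stage [8]. Reweighting is also the device of the online schemes [9], [10]. The oracle benchmark is therefore attainable for several structures, by procedures designed for those structures.

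The closest methods are the Bregman, or inverse-scale-space, iterations. On a fixed batch, they pass through the $\ell_1$ oracle estimate at a suitable stopping time, under the irrepresentable condition [11]. Model consistency of early-stopped dual ascent for other regularizers is studied in [12]. An online Bregman filter appears in [13], and growing soft thresholds are used in [14], [15]. The identification theorems for dual averaging [16], [17] assume that the relevant multiplier lies in a relative interior.

### D. Contributions and structure of the manuscript

Theorem 1 gives the limit law of HRLS on both sides of the transition and at the critical point. Above the transition, a single recursion attains the oracle for a whole class of regularizers, with no irrepresentable condition. For polyhedral $g$, the only requirement on the pair $(R,\theta_*)$ is that $\theta_*$ be the unique solution of (HLS). Proposition 1 shows that no tuning of penalized least squares has this property. Theorem 2 gives the learning curve of the original HRLS.

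Two ideas are borrowed. The use of a Bregman distance as a Lyapunov function comes from [18]. The exclusion of degenerate limits by noise fluctuations is in the spirit of [19], although the points excluded here are valid multipliers rather than unstable equilibria.

Section II states the results. Section III details the assumptions and the main lemmata. Section IV specializes the theory to the tests of [1]. Proofs are in the appendices.

## II. The HRLS Family and Its Properties

### A. The growing-threshold recursion

**Algorithm 1.** Fix $\alpha\in[0.5,1)$, $\varpi\ge\|R\|$, $\lambda>0$, $p\in[0,1)$ and $x_1\in\mathbb R^D$. Set $\tau:=1-\alpha$, $\lambda_n:=\lambda n^p$ and $u_0:=0$. For $n=1,2,\dots$:

1. $\rho_n:=(R_nx_n-r_n)/\varpi$.
2. $u_n:=u_{n-1}-\tau\rho_n/\lambda_n$.
3. $x_{n+1}:=\operatorname{Prox}_{\lambda_ng}(x_n-\alpha\rho_n+\lambda_nu_n)$.

For $p=0$, this is the telescoped form of HRLSa [1, Alg. 2] with constant $\varpi$. For every $p$, the step size on the data term is constant, and an iteration costs $O(D^2)$ operations plus one proximal mapping.

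### B. The limiting multiplier

Let $B$ be a Brownian motion with covariance $\sigma^2tR$ at time $t$, and let $N_{\mathcal K}$ be the normal cone to $\mathcal K$. Given a positive weight $w$, consider locally absolutely continuous paths $U:(0,\infty)\to\mathcal K$ with
$$U'(t)\in w(t)B(t)/t-R\,N_{\mathcal K}(U(t))\quad\text{for a.e. }t. \tag{4}$$
Associate with such a path the vector
$$\Pi(t):=\arg\min\bigl\{d^\top Rd-2\langle B(t)/\sqrt t,d\rangle\ \big|\ d\in N_{\mathcal K}(U(t))\cap\mathcal Y\bigr\}. \tag{5}$$
This is the limiting RLS error $R^\dagger B(t)/\sqrt t$, projected in the metric of $R$ onto a cone selected by $U(t)$.

When $R$ is non-singular and $g$ has a minimizer, consider also the noiseless inverse-scale-space flow
$$v'(s)\in-(\tau/\varpi)R\,[\partial g^*(v(s))-\theta_*],\qquad v(0)=0, \tag{6}$$
where $g^*$ is the conjugate of $g$. This is a convex subgradient flow in the metric of $R^{-1}$, started in the domain of the subdifferential. Such a flow has a unique Lipschitz solution [20], which converges to a minimizer whenever one exists [21]. Here the set of minimizers is $\mathcal C$. The limit is denoted by $u^\circ$.

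### C. Main theoretical properties

Assumption 1 below asks for convergent input correlations and independent, identically distributed (IID) noise. Assumption 2 asks that $\theta_*$ solve (HLS) sharply, which is automatic for non-singular $R$. It also introduces an exponent $\kappa\in(0,1]$, which equals $1$ for the regularizers of Section I-B.

The iterates are said to *align* with $\mathcal S$ if $\operatorname{dist}(x_n-\theta_*,\mathcal S)\le\epsilon_n\|x_n-\theta_*\|$ for some $\epsilon_n\to0$. The symbol $\Rightarrow$ denotes convergence in law, and $\operatorname{ri}$ denotes relative interior.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and fix $\lambda>0$ and $0\le p<(1+\kappa)/2$. Then $x_n\to\theta_*$ almost surely (a.s.), and the following hold.*

*(i) If $p>1/2$, then a.s. $u_n$ converges to a point of $\operatorname{ri}\mathcal C$ and the iterates align with $\mathcal S$. Moreover,*
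$$\sqrt n\,(x_n-\hat\theta_n)\xrightarrow{\ \mathbb P\ }0,\qquad \sqrt n\,(x_n-\theta_*)\Rightarrow\mathcal N\bigl(0,\sigma^2(P_{\mathcal S}RP_{\mathcal S})^\dagger\bigr). \tag{7}$$

*(ii) If $p=1/2$, then (4) with $w(t)=\tau/(\varpi\lambda\sqrt t)$ has a.s. exactly one solution on $(0,\infty)$, and $\sqrt n\,P(x_n-\theta_*)\Rightarrow\Pi(1)$.*

*(iii) If $p<1/2$, then*
$$\sqrt n\,(Px_n-R_n^\dagger r_n)\xrightarrow{\ \mathbb P\ }0,\qquad \sqrt n\,P(x_n-\theta_*)\Rightarrow\mathcal N(0,\sigma^2R^\dagger). \tag{8}$$

*(iv) If $p\le1/2$ and $\dim\mathcal S<\operatorname{rank}R$, then the iterates align with $\mathcal S$ with probability zero.*

*Proof:* See Appendix H.

**Corollary 1.** *Let Assumptions 1 and 2(ii) hold, and let $1/2<p<1$. Then a.s., for all large $n$:*

*(i) $\partial g(x_n)=\partial g(\theta_*)$ if $g$ is finite and polyhedral. In particular, signs are recovered for the $\ell_1$-norm and jumps for the total variation.*

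*(ii) $x_n$ and $\theta_*$ have the same active blocks if $g$ is a sum of Euclidean norms over a partition of the coordinates.*

*(iii) $\operatorname{rank}x_n=\operatorname{rank}\theta_*$ if $g$ is the nuclear norm.*

*Proof:* See Appendix I.

By contrast, under Theorem 1(iv) the original $\ell_1$ HRLS activates a null tap infinitely often. The next statement extends the known limitation of the LASSO [2], [3].

**Proposition 1.** *Let Assumptions 1 and 2 hold, let $g$ be a seminorm with $g(\theta_*)>0$, and let $\dim\mathcal S<\operatorname{rank}R$. If $\tilde x_n$ minimizes $l_n+t_ng$, where $t_n\ge0$ may depend arbitrarily on the data, then $\sqrt n(\tilde x_n-\hat\theta_n)$ does not tend to zero in probability.*

*Proof:* See Appendix I.

The last result reconciles Theorem 1(iii) with the accuracy observed in [1].

**Theorem 2.** *Let Assumptions 1 and 2 hold with $R$ non-singular and $\kappa=1$. Let $p=0$, and let $x_1$ minimize $g$. Suppose that $\lambda\to\infty$ and that $n=n(\lambda)$ satisfies $n/(\lambda\log\lambda)\to\infty$ and $n/\lambda^2\to t\in[0,\infty]$.*

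*(i) If $t=0$ and $u^\circ\in\operatorname{ri}\mathcal C$, then (7) holds.*

*(ii) For Lebesgue-almost every $t\in(0,\infty)$, $\sqrt n(x_n-\theta_*)\Rightarrow\Pi(t)$, where $U$ is the unique solution of (4) with $w\equiv\tau/\varpi$ and $U(0+)=u^\circ$.*

*(iii) If $t=\infty$, then (8) holds.*

*Proof:* See Appendix H.

## III. Performance Analysis of HRLS

**Assumption 1 (Data).** The noise $(\eta_n)_n$ is IID with zero mean and variance $\sigma^2\in(0,\infty)$, and is independent of $(a_n)_n$. There is a deterministic $R\ne0$ such that, a.s., $R_n\to R$ and $a_n\in\operatorname{ran}R$ for all $n$.

Every non-zero, stationary, ergodic and square-integrable input satisfies the second requirement.

**Assumption 2 (Regularizer).**

(i) $g:\mathbb R^D\to\mathbb R$ is convex and $L$-Lipschitz.

(ii) For some $\mu>0$, $g(\theta_*+z)\ge g(\theta_*)+\mu\|z\|$ for all $z\in\ker R$.

(iii) For some $L'>0$ and $\kappa\in(0,1]$, $\operatorname{dist}(\xi,\mathcal C)\le L'\|x-\theta_*\|^\kappa$ whenever $\xi\in\partial g(x)$.

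**Lemma 1.** *Under Assumption 2(i), Assumption 2(iii) holds for every semialgebraic $g$. It holds with $\kappa=1$ for polyhedral functions, the Euclidean and nuclear norms, and sums of their compositions with linear mappings. For polyhedral $g$, Assumption 2(ii) holds iff $\theta_*$ is the unique solution of (HLS).*

*Proof:* See Appendix B.

From now on, $(a_n)_n$ is conditioned upon and treated as deterministic. The limit laws do not depend on it, so dominated convergence gives the unconditional statements.

The setting of Theorem 1 is called *regime F* (fixed $\lambda$), and that of Theorem 2 *regime L* (large $\lambda$). Positive constants $c,C$ may change between lines. They depend neither on time nor on the noise, and in regime L they do not depend on $\lambda\ge1$. Let
$$M_n:=\frac{R_n}\varpi,\quad M:=\frac R\varpi,\quad e_n:=\frac1{n\varpi}\sum_{k\le n}a_k\eta_k,\quad d_n:=x_n-\theta_*,\quad y_n:=Pd_n,\quad h_n:=d_n-d_{n-1}. \tag{9}$$
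Then $\rho_n=M_nd_n-e_n$, and line 3 of Algorithm 1 reads
$$\xi_{n+1}:=u_n-(h_{n+1}+\alpha\rho_n)/\lambda_n\in\partial g(x_{n+1}). \tag{10}$$
Define also
$$\delta_n:=\lambda_nn^{-(1+\kappa)/2},\qquad \chi_n:=\|d_n\|+\|d_{n+1}\|+\|e_n\|+n^{-1/2}. \tag{11}$$
In both regimes, $\delta_n\to0$. Finally, let $\nu:=p$ if $p>1/2$ and $\nu:=1$ otherwise, and set
$$\omega_{m,k}:=\frac{(m/k)^\nu}{\sqrt m},\qquad Z_n:=1+\frac1n\sum_{k\le n}k\|e_k\|^2,\qquad Z_m^*:=\sum_{j\ge0}2^{-j(\nu-1/2)}Z_{2^{j+2}m}^{1/2}. \tag{12}$$
The expectations of $Z_n$ and $Z_m^*$ are bounded. These variables control the iterates pathwise.

**Lemma 2.** *In regime F, a.s., $(u_n)_n$ is bounded, $d_n\to0$, and for all large $n$,*
$$\|d_n\|\le C\|y_n\|,\qquad\sum_{k\le n}k\|d_k\|^2\le CnZ_n,\qquad\sum_{k\ge n}\omega_{n,k}\chi_k\le CZ_n^*. \tag{13}$$

*Proof:* See Appendix C.

The multiplier accumulates the errors $e_k/\lambda_k$, whose sum over $m<k\le2m$ has size $\sqrt m/\lambda_m$. This size vanishes exactly when $p>1/2$. On its own scale, the accumulated error keeps visiting every direction.

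**Lemma 3.** *Let deterministic weights satisfy $0\le w_{m,k}\le C\omega_{m,k}$ and $\sum_{m<k\le2m}w_{m,k}\ge c\sqrt m$, and let $F_m:=\sum_{k>m}w_{m,k}e_k$. Then a.s., for every nonempty open subset $\mathcal O$ of $\mathcal Y$, there is a subsequence along which $F_m\in\mathcal O$ and $Z_m^*$ is bounded.*

*Proof:* See Appendix D.

These excursions rule out a limit on the relative boundary of $\mathcal K$. This fact takes the place of the irrepresentable condition.

**Lemma 4.** *In regime F with $p>1/2$, the sequences $u_n$ and $\xi_n$ converge a.s. to a common point of $\operatorname{ri}\mathcal C$. For $p\le1/2$, Theorem 1(iv) holds.*

*Proof:* See Appendix E.

**Lemma 5.** *In regime L, $\sum_{k=m}^{2m}\mathbb E\|d_k\|^2\le C(1+\lambda e^{-cm/\lambda})$ for large $\lambda$ and $m\ge\lambda$. If $t<\infty$, then $\limsup\mathbb E\min\{1,\|u_n-u^\circ\|\}\le C\sqrt t$.*

*Proof:* See Appendix F.

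All the limit laws follow from one comparison inequality for the empirical loss
$$\ell_n(d):=d^\top M_nd-2\langle e_n,d\rangle=(2/\varpi)[l_n(\theta_*+d)-l_n(\theta_*)].$$

**Lemma 6.** *In both regimes, $\chi_k=O_{\mathbb P}(n^{-1/2})$ for every deterministic $k=k(n)\in[n/2,n]$. Given $\vartheta\in(0,1/4)$, let $m:=\lceil(1-\vartheta)n\rceil$. Then, simultaneously for all $o\in\mathbb R^D$,*
$$n[\ell_n(d_n)-\ell_n(o)]\le\frac{2n\lambda_n}{\tau(n-m+1)}\langle u_n-u_{m-1},o\rangle+\Delta_{n,\vartheta}(1+n\|o\|^2), \tag{14}$$
*where $\Delta_{n,\vartheta}\ge0$ and $\lim_{\vartheta\downarrow0}\limsup_n\mathbb P(\Delta_{n,\vartheta}>\epsilon)=0$ for every $\epsilon>0$.*

*Proof:* See Appendix G.

## IV. The White-Input Tests Revisited

Both the IID and the auto-regressive tests of [1] have $R$ proportional to $I$. Take $R=I$, $g=\|\cdot\|_1$, $x_1=0$, and let $\theta_*$ have $s$ non-zero entries. The flow (6) decouples across coordinates and gives $u^\circ=\operatorname{sgn}\theta_*\in\operatorname{ri}\mathcal C$. By Theorem 2, the original HRLS matches the genie-aided RLS for $\lambda\log\lambda\ll n\ll\lambda^2$, and the classical RLS for $n\gg\lambda^2$.

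The inclusion (4) decouples as well. For a standard scalar Brownian motion $B_0$, let $U_0$ solve $U_0'(r)\in B_0(r)/r-N_{[-1,1]}(U_0(r))$ with $U_0(0)=0$, and define
$$\Psi(r):=r^{-1}\,\mathbb E\bigl[\max\{0,U_0(r)B_0(r)\}^2\,\mathbf 1_{\{|U_0(r)|=1\}}\bigr]\in[0,1].$$
Brownian scaling gives the second moment of the limit law in Theorem 2(ii):
$$\mathbb E\|\Pi(t)\|^2=\sigma^2\bigl[s+(D-s)\,\Psi(\tau^2\sigma^2t/\varpi^2)\bigr].$$

The advantage is thus lost on the time scale $(\lambda\varpi/(\tau\sigma))^2$. For $\alpha=0.5$, $\varpi=1$ and $\sigma^2=0.1$, this scale is $40\lambda^2$. The tuning described in [1] corresponds to values of $\lambda$ from about $10$ to $10^3$, so the loss can occur far beyond the horizon of a simulation. This is an asymptotic reading of those tests; no new simulations are reported here.

## V. Conclusions

HRLS undergoes a phase transition when its threshold grows like $\sqrt n$. With slower polynomial growth, the regularizer eventually has no first-order effect on the prediction error. Above the transition, the same convex recursion matches the oracle without an irrepresentable condition.

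The results hold for fixed $D$ and fixed $\theta_*$. As for any estimator that selects the model consistently, the oracle property cannot hold uniformly in $\theta_*$ [22]. Finite-sample bounds, forgetting factors and the variant HRLSb of [1] are not treated.

## Appendix A: Mathematical Preliminaries

Write $\|x\|_A^2:=x^\top Ax$. Write $\langle x,x'\rangle_\dagger:=x^\top R^\dagger x'$, which is an inner product on $\mathcal Y$. The vectors $e_n,\rho_n,u_n$ lie in $\mathcal Y$, and $M/2\preceq M_n\preceq2M$ for large $n$.

*Noise.* Since $\sum_{k\le n}\|a_k\|^2=n\operatorname{tr}R_n$, one has $\|a_n\|^2=o(n)$ and $\mathbb E\|e_n\|^2\le C/n$. Also $\sum_k\|a_k\|^2k^{-1-\epsilon}<\infty$ for every $\epsilon>0$. Kolmogorov's convergence criterion and Kronecker's lemma give
$$\|e_n\|^2=o(n^{-1+\epsilon})\quad\text{a.s.} \tag{15}$$
Lindeberg's condition holds, so $B_N(r):=N^{-1/2}\sum_{k\le Nr}a_k\eta_k$ converges in law to $B$, locally uniformly in $r$.

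*Geometry.* By Assumption 2(ii), $\max_{\xi\in\mathcal C}\langle\xi,z\rangle\ge\mu\|z\|$ on $\ker R$. Hence $(I-P)\mathcal C$ contains the ball of radius $\mu$ in $\ker R$. Relative interiors commute with linear images, so $\mathcal Y$ meets $\operatorname{ri}\mathcal C$, and therefore $\operatorname{ri}\mathcal K=\mathcal Y\cap\operatorname{ri}\mathcal C$ [23, §6].

If $z\in\mathcal S\cap\ker R$, then $\langle\cdot,z\rangle$ is constant on $\mathcal C$ and vanishes on $\mathcal K$, which forces $z=0$. Thus $R$ is positive definite on $\mathcal S$, and (3) is well defined for large $n$.

Given $u\in\mathcal Y$, let $\xi$ be its projection onto $\mathcal C$, and let $b:=\|(I-P)\xi\|\le\operatorname{dist}(u,\mathcal C)$. If $b>0$, pick $\xi'\in\mathcal C$ with $(I-P)\xi'=-(\mu/b)(I-P)\xi$. Then $(\mu\xi+b\xi')/(\mu+b)$ lies in $\mathcal K$, within $2Lb/\mu$ of $\xi$. Hence $\operatorname{dist}(u,\mathcal K)\le C\operatorname{dist}(u,\mathcal C)$. Together with (10), Assumption 2(iii) and $\|d\|^\kappa\le n^{-\kappa/2}(1+\sqrt n\|d\|)$, this gives
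$$\operatorname{dist}(u_n,\mathcal K)\le Cn^{(1-\kappa)/2}\chi_n. \tag{16}$$

Monotonicity of $\partial g$ gives $\langle\xi_n-\xi,d_n\rangle\ge0$ for all $\xi\in\mathcal C$. If $u\in\operatorname{ri}\mathcal C$, then $\xi$ may range over a ball around $u$ in $u+\mathcal S^\perp$. Consequently,
$$\operatorname{dist}(d_n,\mathcal S)\le C_u\|\xi_n-u\|\,\|d_n\|. \tag{17}$$

*Two energies.* For $n\ge2$, let $q_n:=\lambda_n/\lambda_{n-1}=1+O(1/n)$ and $s_n:=\lambda_n(\xi_{n+1}-\xi_n)$. Subtracting consecutive instances of (10) gives
$$h_{n+1}+s_n=q_n(h_n+\alpha\rho_{n-1})-\rho_n,\qquad\langle s_n,h_{n+1}\rangle\ge0. \tag{18}$$

Let $G_n:=g(\theta_*)-g(x_n)+\langle\xi_n,d_n\rangle\ge0$. The subgradient inequalities at $x_n$ and at $\theta_*$ give, respectively,
$$\lambda_n(G_{n+1}-G_n)\le\langle s_n,d_{n+1}\rangle,\qquad\lambda_nG_n\le L'\lambda_n\|d_n\|^{1+\kappa}\le L'\delta_n(1+n\|d_n\|^2). \tag{19}$$
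Note also that $\lambda_n-\lambda_{n-1}\le\lambda_n/n$.

Next, let $A\succeq0$ with $\alpha\|A\|\le1-\tau/2$. Suppose that $h'+s=(I-\alpha A)h-\tau Aa+\varphi$ and $\langle s,h'\rangle\ge0$. Then
$$\|h'\|^2+\tau\|a+h'\|_A^2+\tfrac\tau2\bigl(\|h\|_A^2+\|h'-h\|^2\bigr)\le\|h\|^2+\tau\|a\|_A^2+2\langle\varphi,h'\rangle. \tag{20}$$
To see this, put $Q:=I-\alpha A\succeq(\tau/2)I$ and take the inner product of the equation with $2h'$. Then use $\alpha\ge\tau$ and the identities
$$2\langle Qh,h'\rangle=\|h\|_Q^2+\|h'\|_Q^2-\|h'-h\|_Q^2,\qquad 2\langle Aa,h'\rangle=\|a+h'\|_A^2-\|a\|_A^2-\|h'\|_A^2.$$

Throughout, $\mathcal D_n:=\|h_n\|_M^2+\|h_{n+1}-h_n\|^2$. It satisfies $\|Ph_n\|^2+\|Ph_{n+1}\|^2\le C\mathcal D_n$.

## Appendix B: Proof of Lemma 1

Subgradients are bounded, so it suffices to verify Assumption 2(iii) near $\theta_*$. The function
$$r\mapsto\sup\{\operatorname{dist}(\xi,\mathcal C)\mid\xi\in\partial g(x),\ \|x-\theta_*\|\le r\}$$
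tends to zero as $r\downarrow0$, since $\partial g$ has a closed graph. If $g$ is semialgebraic, so is this function, and its Puiseux expansion gives the bound $O(r^\kappa)$.

For polyhedral $g$, one has $\partial g(x)\subset\mathcal C$ near $\theta_*$. The same holds for the Euclidean norm at the origin, and that norm is smooth elsewhere.

For the nuclear norm, let $j:=\operatorname{rank}\theta_*$. Near $\theta_*$, every subgradient has the form $U_1V_1^\top+W$. Here $U_1,V_1$ contain the leading $j$ singular vectors of $x$, and $U_1^\top W=0$, $WV_1=0$, $\|W\|\le1$. Because of the singular-value gap, $U_1V_1^\top$, $U_1U_1^\top$ and $V_1V_1^\top$ are locally Lipschitz in $x$. Replace $U_1V_1^\top$ by its value at $\theta_*$, and compress $W$ to the left and right null spaces of $\theta_*$. The result is a point of $\mathcal C$ at distance $O(\|x-\theta_*\|)$.

The sum and chain rules preserve the estimate. Finally, for polyhedral $g$, the increment $g(\theta_*+z)-g(\theta_*)$ equals the directional derivative for small $z$. Uniqueness therefore means that this derivative is positive on the unit sphere of $\ker R$, which is Assumption 2(ii). ∎

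## Appendix C: Proof of Lemma 2

Let $f_n:=Md_n-\rho_n=e_n+(M-M_n)d_n$. Equation (18) has the form required by (20), with $A=M$, $a=d_n$ and
$$\varphi_n:=f_n-\alpha f_{n-1}+(q_n-1)(h_n+\alpha\rho_{n-1}).$$
With $E_n:=\|h_n\|^2+\tau\|d_n\|_M^2$, it follows that
$$\begin{aligned}E_{n+1}+\tfrac\tau2\mathcal D_n&\le E_n+2\|\varphi_n\|\,\|h_{n+1}\|,\\ \|\varphi_n\|&\le C(\|e_n\|+\|e_{n-1}\|)+o(1)(\|d_n\|+\|d_{n-1}\|),\end{aligned} \tag{21}$$
where the $o(1)$ is deterministic. Fix a sample path on which (15) holds for all $\epsilon>0$.

*Step 1: Boundedness of $u_n$ and $d_n/\lambda_n$.* The vector $X_n:=(y_n/\lambda_n,u_{n-1})\in\mathcal Y^2$ obeys $X_{n+1}=A_nX_n+O(1)$, because $\xi_n$ and $e_n$ are bounded. Here
$$A_n\to\begin{bmatrix}I-M&I\\-\tau M&I\end{bmatrix}.$$
Each eigenvalue $b\in(0,1]$ of $M$ contributes the polynomial $\zeta^2-(2-b)\zeta+1-\alpha b$. This polynomial is positive at $\pm1$ and has constant term in $(0,1)$, so its roots lie inside the unit circle. Hence the $A_n$ are eventually uniform contractions in a fixed norm, and $X_n$ is bounded.

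Let $z_n:=d_n-y_n$. By (10), $z_n-z_{n+1}=\lambda_n(I-P)\xi_{n+1}$. Moreover,
$$\langle\xi_{n+1},z_{n+1}\rangle\ge g(x_{n+1})-g(\theta_*+y_{n+1})\ge\mu\|z_{n+1}\|-2L\|y_{n+1}\|.$$
It follows that, for each $n$,
$$\text{either}\quad\|z_{n+1}\|\le(4L/\mu)\|y_{n+1}\|\quad\text{or}\quad\|z_{n+1}\|\le\|z_n\|-\mu\lambda_n/2. \tag{22}$$
Since $\lambda_n$ is nondecreasing, $d_n/\lambda_n$ is bounded.

*Step 2: The first bound in (13).* Let $\hat E_n:=E_n/\lambda_n^2$ and $\hat{\mathcal D}_n:=\mathcal D_n/\lambda_n^2$. By (21) and Step 1,
$$\hat E_{n+1}+\tfrac\tau2\hat{\mathcal D}_n\le\hat E_n+o(1).$$
Fix $j\ge1$. With sums over $n\le k<n+j$,
$$jh_n=d_{n+j-1}-d_{n-1}+\sum(h_n-h_k),\qquad jMd_n=\sum Md_k+\sum M(d_n-d_k).$$
By line 2 of Algorithm 1, $\lambda_n^{-1}\sum Md_k=(u_{n-1}-u_{n+j-1})/\tau+o(1)$. The sums of differences are bounded by $j\sum\mathcal D_k^{1/2}$. Hence
$$\hat E_n\le K/j^2+C_j\sum\hat{\mathcal D}_k+o(1),$$
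where $C_j\ge1$, and $K$ depends on the path but not on $j$. With $c_j:=\tau/(2C_j)$, this gives
$$\hat E_{n+j}\le(1-c_j)\hat E_n+c_jK/j^2+o(1).$$
Thus $\limsup_n\hat E_n\le K/j^2$ for every $j$, so $h_n=o(\lambda_n)$. The second alternative in (22) therefore occurs only finitely often, and $\|d_n\|\le C\|y_n\|$ eventually.

*Step 3: A Lyapunov inequality.* Let $\Lambda_n^2:=\|d_{n-1}\|^2+\|d_n\|^2+\|d_{n+1}\|^2$. By Step 2, eventually $\Lambda_n^2\le C(\|d_{n+1}\|_M^2+\mathcal D_n)$. By (18), $\|s_n+\tau Md_{n+1}\|\le C\mathcal D_n^{1/2}+\|\varphi_n\|$. So (19) and Young's inequality give
$$\lambda_n(G_{n+1}-G_n)\le-c\Lambda_n^2+C(\mathcal D_n+\|\varphi_n\|^2).$$
Let $W_n:=\lambda_{n-1}G_n+C_0E_n$, with $C_0$ large enough for (21) to cancel the term in $\mathcal D_n$. For large $n$,
$$W_{n+1}\le W_n-c\Lambda_n^2+C(\|e_n\|^2+\|e_{n-1}\|^2)+(\lambda_n-\lambda_{n-1})G_n. \tag{23}$$

*Step 4: Consequences.* By (19), $W_n\le C\delta_n(1+n\Lambda_n^2)$, and the last term of (23) is at most $C\delta_n(n^{-1}+\Lambda_n^2)$. Since $\delta_n\to0$, eventually
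$$nW_{n+1}-(n-1)W_n\le-cn\Lambda_n^2+C(1+n\|e_n\|^2+n\|e_{n-1}\|^2).$$
Summation gives the second bound in (13), because $nZ_n\ge n$ eventually absorbs the initial terms. By Cauchy–Schwarz, $\sum_{k=m}^{2m}\chi_k\le C\sqrt{mZ_{4m}}$ for large $m$. Summing over dyadic blocks gives the third bound.

Finally, write $\delta_n=\lambda n^{-2\epsilon}$, where $\epsilon\in(0,1/2]$. By (15) and (23), eventually $W_{n+1}\le W_n-c\Lambda_n^2+n^{-1+\epsilon}$. If $c\Lambda_n^2\ge2n^{-1+\epsilon}$, then $W$ decreases by at least $n^{-1+\epsilon}$, which cannot happen for all large $n$. Otherwise $W_{n+1}\le Cn^{-\epsilon}$. Hence $W_n\to0$, and $d_n\to0$ by Step 2. ∎

## Appendix D: Proof of Lemma 3

In $L^2$, $F_m=\sum_jc_{m,j}a_j\eta_j$, where $c_{m,j}:=\varpi^{-1}\sum_{k\ge\max\{j,m+1\}}w_{m,k}/k$. The hypotheses give
$$c_{m,j}\ge cm^{-1/2}\ \ (j\le m),\qquad c_{m,j}\le Cm^{-1/2}\min\{1,(m/j)^\nu\}\ \ (j\ge1).$$
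Since $\nu>1/2$, the covariance of $F_m$ is bounded, and it dominates $cR_m$. Also $\sup_jc_{m,j}\|a_j\|\to0$. By Lindeberg's theorem, a subsequence of $F_m$ converges in law to a Gaussian vector with support $\mathcal Y$.

Fix an open ball $\mathcal O$ in $\mathcal Y$. Then $\limsup_m\mathbb P(F_m\in\mathcal O)>0$. Since $\mathbb EZ_m^*$ is bounded, there is $K$ with $\limsup_m\mathbb P(F_m\in\mathcal O,\ Z_m^*\le K)>0$. Hence, with positive probability, $(F_m,Z_m^*)$ has a cluster point in $\overline{\mathcal O}\times\mathbb R$.

Changing finitely many $\eta_j$ changes $e_k$ by $O(1/k)$. It thus changes $F_m$ by $O(m^{-1/2})$, $Z_n^{1/2}$ by $O(\sqrt{\log n/n})$, and $Z_m^*$ by $o(1)$. The event above is therefore a tail event, and has probability one by Kolmogorov's zero–one law. A countable base of balls completes the proof. ∎

## Appendix E: Proof of Lemma 4

*The case $p>1/2$.* Here $\omega_{m,k}=\lambda_m/(\lambda_k\sqrt m)$. By (13), $\sum_k\chi_k/\lambda_k<\infty$ a.s. Hence $u_n$ converges to some $u_\infty\in\mathcal Y$, and $\xi_n\to u_\infty$ by (10). Since $x_n\to\theta_*$, the limit lies in $\mathcal K$.

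Take $w_{m,k}:=\omega_{m,k}\min\{1,(k-m)/m\}$, and fix a path on which Lemmata 2 and 3 hold. Suppose that $u_\infty\notin\operatorname{ri}\mathcal K$. Then the tangent cone $\mathcal T:=\overline{\operatorname{cone}}(\mathcal K-u_\infty)$ is not a subspace. There is thus a unit vector $v\in\mathcal T$ with
$$\langle v,v'\rangle_\dagger\ge0\quad\text{for all }v'\in\mathcal T.$$
This fact is classical [24]. To verify it, work in the $\dagger$ metric and split $\mathcal T$ orthogonally into its lineality space and a non-zero pointed cone. The convex hull of the unit vectors of that cone is compact and omits $0$. Its point of least norm, normalized, serves as $v$.

Two estimates follow. First, the displayed inequality gives
$$\langle v,u_\infty-u_n\rangle_\dagger\le C\operatorname{dist}(u_n,\mathcal K).$$
Second, since $v\in\mathcal T$, for each $\epsilon>0$ there are $b>0$ and $\xi\in\mathcal K$ with $\|v-b(\xi-u_\infty)\|\le\epsilon$. Monotonicity gives $\langle\xi,d_k\rangle\le\langle\xi_k,d_k\rangle$, so
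$$\langle v,d_k\rangle\le(\epsilon+b\|\xi_k-u_\infty\|)\|d_k\|.$$
Thus $\langle v,d_k\rangle\le o(1)\|d_k\|$. Since $\langle v,Md_k\rangle_\dagger=\langle v,d_k\rangle/\varpi$ and $M_k\to M$, also $\langle v,M_kd_k\rangle_\dagger\le o(1)\|d_k\|$.

Line 2 of Algorithm 1 gives $u_\infty-u_n=\tau\sum_{k>n}(e_k-M_kd_k)/\lambda_k$. By the two estimates,
$$\sum_{k>n}\frac{\langle v,e_k\rangle_\dagger}{\lambda_k}\le C\operatorname{dist}(u_n,\mathcal K)+o(1)\sum_{k>n}\frac{\|d_k\|}{\lambda_k}. \tag{24}$$
Average (24) over $m\le n<2m$ and multiply by $\lambda_m/\sqrt m$. The left side becomes $\langle v,F_m\rangle_\dagger$. By (16) and (13), the right side is at most $(C\delta_m+o(1))Z_m^*$. This contradicts Lemma 3 with $\mathcal O=\{F\in\mathcal Y\mid\langle v,F\rangle_\dagger>1\}$. Hence $u_\infty\in\operatorname{ri}\mathcal K\subset\operatorname{ri}\mathcal C$.

*The case $p\le1/2$.* Since $\dim\mathcal S<\dim\mathcal Y$, there is a non-zero $v\in\mathcal Y$ orthogonal to $M\mathcal S$. On a path that aligns with $\mathcal S$, one has $\langle v,M_kd_k\rangle=o(1)\|d_k\|$. Take $w_{m,k}:=\lambda_m/(\lambda_k\sqrt m)$ for $m<k\le2m$, and zero otherwise. Then
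$$\langle v,F_m\rangle=\frac{\lambda_m}{\tau\sqrt m}\langle v,u_{2m}-u_m\rangle+o(1)Z_m^*.$$
The first term on the right is bounded, because $(u_n)_n$ is bounded and $p\le1/2$. This contradicts Lemma 3 for a sufficiently distant half-space. ∎

## Appendix F: Proof of Lemma 5

Since $x_1$ is fixed by $\operatorname{Prox}_{\lambda g}$, nonexpansivity gives $\|x_{k+1}-x_1\|\le\|x_k-x_1\|+\sum_{i\le k}\|\rho_i\|$. So $\mathbb E\|d_k\|^2$ is bounded uniformly in $\lambda$ for each fixed $k$.

Here $P=I$ and $q_k=1$. Step 3 of Appendix C therefore applies from a deterministic index $k_0$ that does not depend on $\lambda$, and the last term of (23) vanishes. Since $\kappa=1$, one has $W_k\le C\lambda\Lambda_k^2$ and $\mathbb EW_{k_0}\le C\lambda$. Thus
$$\mathbb EW_{k+1}\le(1-c/\lambda)\mathbb EW_k+C/k,$$
which gives $\mathbb EW_m\le C(1+\lambda e^{-cm/\lambda})$ for $m\ge\lambda$. Summing (23) from $m$ to $2m$ proves the first claim.

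Fix $S\ge1$. The first claim and Cauchy–Schwarz on dyadic blocks give
$$\mathbb E\|u_n-u_{\lceil S\lambda\rceil}\|\le C(e^{-cS}+\sqrt n/\lambda). \tag{25}$$
Summing (23) from $k_0$ gives $\sum_{k\le2S\lambda}\mathbb E\chi_k^2=O(\lambda)$. Since $M_k\to M$, it follows that $\sum_{k\le2S\lambda}\mathbb E\|f_k\|^2=o(\lambda)$.

Let $\hat u$ interpolate the points $(k/\lambda,u_k)$ linearly, and set $\xi_1:=0\in\partial g(x_1)$ and $\chi_0:=0$. For $k=\lceil\lambda s\rceil$,
$$\hat u'(s)=-\tau(Md_k-f_k),\qquad\|\hat u(s)-\xi_k\|\le C(\chi_{k-1}+\chi_k)/\lambda.$$
Write (6) as $v'=-\tau M(x(s)-\theta_*)$ with $v(s)\in\partial g(x(s))$. The function $x(\cdot)$ is bounded because $v$ is Lipschitz. Using $\langle x_k-x(s),\xi_k-v(s)\rangle\ge0$ gives
$$\frac{d}{ds}\|\hat u-v\|_\dagger^2\le\|\hat u-v\|_\dagger^2+C\|f_k\|^2+\frac C\lambda(1+\|d_k\|)(\chi_{k-1}+\chi_k).$$
On bounded intervals, the integrals of the last two terms tend to zero in mean. By Grönwall's inequality, $u_{\lceil S\lambda\rceil}\to v(S)$ in probability. Combine this with (25) and let $S\to\infty$. ∎

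## Appendix G: Proof of Lemma 6

By Lemmata 2 and 5, for all fixed $0<a<b$,
$$\sum_{an\le k\le bn}\chi_k^2=O_{\mathbb P}(1), \tag{26}$$
and $\|d_k\|\le C\|y_k\|$ on this range with probability tending to one. Let $\mathcal F_k:=\sigma(\eta_1,\dots,\eta_k)$. The vector $d_{k+1}$ is a Lipschitz function of $\eta_1,\dots,\eta_k$, so it is $\mathcal F_k$-measurable and square integrable.

*Step 1: An almost-supermartingale.* Define
$$H_k:=\|h_k\|^2+\tau\ell_k(d_k),\qquad V_k:=\|h_k\|^2+\|y_k\|^2+\|e_k\|^2+\|e_{k-1}\|^2,$$
$$\beta_k:=\frac{1+\|a_k\|^2+\|a_{k+1}\|^2}k\to0,\qquad\pi_k:=\beta_kV_k+\frac{\|a_k\|^2\eta_k^2}{k^2}.$$
For large $k$,
$$cV_k-C(\|e_k\|^2+\|e_{k-1}\|^2)\le H_k\le CV_k.$$
Each of $\|\rho_k\|^2$, $\|\rho_{k-1}\|^2$, $\|y_{k-1}\|^2$ and $\|a_k\|^2\eta_k^2/k^2$ is at most $CV_k$.

Apply (20) with $A=M_k$ and $a=d_k-M_k^\dagger e_k$. Since $e_k\in\operatorname{ran}M_k$, one has $Aa=\rho_k$ and
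$$\|a+h_{k+1}\|_A^2-\|a\|_A^2=\ell_k(d_{k+1})-\ell_k(d_k).$$
By (18), the perturbation in (20) is $(q_k-1)h_k+\psi_k$, where
$$\psi_k:=\alpha\Bigl[\bigl(q_k-1+\tfrac1k\bigr)\rho_{k-1}-\frac{a_k(a_k^\top y_{k-1}-\eta_k)}{k\varpi}\Bigr]\in\mathcal Y.$$
Here $\|\psi_k\|^2\le C\pi_k$ and $|\langle\psi_k,h_{k+1}\rangle|\le C\|\psi_k\|\mathcal D_k^{1/2}$. Also $(q_k-1)|\langle h_k,h_{k+1}\rangle|\le C(V_k+\mathcal D_k)/k$.

The new datum changes the loss according to
$$(k+1)[\ell_{k+1}(d)-\ell_k(d)]=-\ell_k(d)+\bigl[(a_{k+1}^\top d)^2-2\eta_{k+1}a_{k+1}^\top d\bigr]/\varpi.$$
Use this at $d=d_{k+1}$, together with $-\ell_k\le C\|e_k\|^2$ and $\|y_{k+1}\|^2\le C(V_k+\mathcal D_k)$. After absorbing small multiples of $\mathcal D_k$, one obtains, beyond a deterministic index,
$$H_{k+1}+c\mathcal D_k\le H_k+C\pi_k+\zeta_{k+1},\qquad\zeta_{k+1}:=-\frac{2\tau\eta_{k+1}a_{k+1}^\top y_{k+1}}{(k+1)\varpi}. \tag{27}$$
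The $\zeta_k$ are martingale differences.

*Step 2: Localization.* For $k\le j\le8k$, one has $\mathbb E(\|e_j\|^2\mid\mathcal F_k)\le\|e_k\|^2+C/k$, and $\sum_{i=k}^{8k}\beta_i\le C$. Summing (27) and applying the discrete Grönwall inequality gives
$$\mathbb E(V_j\mid\mathcal F_k)\le C(V_k+1/k).$$
Let $\Omega_n$ be the event that $V_k\le K/n$ for some $k\in[n/4,n/2]$. By (26), $\limsup_n\mathbb P(\Omega_n^c)\to0$ as $K\to\infty$. Conditioning at the first such $k$ gives
$$\mathbb E(V_j\mathbf 1_{\Omega_n})\le C_K/n,\qquad n/2\le j\le2n. \tag{28}$$
This proves the claim on $\chi_k$.

Let $J:=\{m,\dots,n\}$. Write $X\prec r$ if $\mathbb E(\|X\|\mathbf 1_{\Omega_n})\le C_Kr$ for large $n$, with $C_K$ independent of $\vartheta$. Since $R_n\to R$, one has $\sum_J\beta_k\le C\vartheta$ for large $n$. By (28) and Doob's $L^2$ inequality,
$$\sum_J\pi_k\prec\frac\vartheta n,\qquad\max_{k\in J}\Bigl|\sum_{j=m}^k\zeta_{j+1}\Bigr|\prec\frac{\sqrt\vartheta}n.$$
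Summing (27) therefore yields
$$\sum_J\mathcal D_k\prec\frac1n,\qquad nH_n\le\frac n{|J|}\sum_JH_k+X,\quad X\prec\sqrt\vartheta. \tag{29}$$

*Step 3: Two negligible sums.* Summation by parts, (26) and (29) give
$$\sum_J\|h_k\|^2=\langle h_n,d_n\rangle-\langle h_m,d_{m-1}\rangle-\sum_{k=m}^{n-1}\langle h_{k+1}-h_k,d_k\rangle=o_{\mathbb P}(1).$$
Next, by (18),
$$s_k+\tau\rho_k=-(h_{k+1}-h_k)-\alpha M_kh_k+(q_k-1)h_k+\psi_k,$$
so $\sum_J\|s_k+\tau\rho_k\|^2\prec1/n$. By (19) and (26),
$$\sum_J\langle s_k,d_{k+1}\rangle\ge-\lambda_mG_m-\sum_{k=m+1}^n(\lambda_k-\lambda_{k-1})G_k=-O_{\mathbb P}(\delta_n).$$
Also $|\langle\rho_k,h_{k+1}\rangle|\le C\|\rho_k\|\mathcal D_k^{1/2}$. Cauchy–Schwarz now gives $\sum_J\langle\rho_k,d_k\rangle\le o_{\mathbb P}(1)$.

*Step 4: Comparison.* Since $\nabla\ell_k(d_k)=2\rho_k$, convexity gives
$$\ell_k(d_k)\le\ell_k(o)+2\langle\rho_k,d_k\rangle-2\langle\rho_k,o\rangle.$$
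Uniformly in $k\in J$,
$$\ell_k(o)-\ell_n(o)\le\|M_k-M_n\|\,\|o\|^2+2\|e_k-e_n\|\,\|o\|,$$
where $\|M_k-M_n\|\to0$ and $e_k-e_n\prec\sqrt{\vartheta/n}$. Moreover,
$$-\sum_J\rho_k=\frac{\lambda_n}\tau(u_n-u_{m-1})+\sum_J\Bigl(\frac{\lambda_n}{\lambda_k}-1\Bigr)\rho_k,$$
and the last sum is $\prec\vartheta^2\sqrt n$.

Insert these bounds and Step 3 into (29), and use $\tau\ell_n(d_n)\le H_n$ and $|J|\sim\vartheta n$. This gives (14), with $\Delta_{n,\vartheta}$ the sum of a term that is $o_{\mathbb P}(1)$ for fixed $\vartheta$ and a term $\prec\sqrt\vartheta$. Letting $n\to\infty$, then $\vartheta\downarrow0$, and then $K\to\infty$ completes the proof. ∎

## Appendix H: Proof of Theorems 1 and 2

Lemmata 2 and 4, together with (17), give the a.s. convergence and alignment statements of Theorem 1. The limit laws are treated according to the behavior of $\sqrt n/\lambda_n$.

*Case 1: $\sqrt n/\lambda_n\to0$.* This covers part (i) of both theorems. For large $n$, the minimizer of $\ell_n$ over $\mathcal S$ is
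$$o_n:=\hat\theta_n-\theta_*=(P_{\mathcal S}M_nP_{\mathcal S})^\dagger e_n=O_{\mathbb P}(n^{-1/2}).$$
The functional $\langle\cdot,o_n\rangle$ is constant on $\mathcal K$. By (16) and Lemma 6, $\lambda_n\langle u_n-u_{m-1},o_n\rangle=O_{\mathbb P}(\delta_n)$. Letting $n\to\infty$ and then $\vartheta\downarrow0$ in (14) gives
$$\ell_n(d_n)\le\ell_n(o_n)+o_{\mathbb P}(1/n). \tag{30}$$

By Lemma 4 in regime F, or Lemma 5 and (10) in regime L, $\xi_n$ converges in probability to a point of $\operatorname{ri}\mathcal C$. So (17) gives $d_n-P_{\mathcal S}d_n=o_{\mathbb P}(n^{-1/2})$. Hence, by (30),
$$\|P_{\mathcal S}d_n-o_n\|_{M_n}^2=\ell_n(P_{\mathcal S}d_n)-\ell_n(o_n)=o_{\mathbb P}(1/n).$$
Since $R$ is positive definite on $\mathcal S$ and $\sqrt n\,\varpi e_n\Rightarrow\mathcal N(0,\sigma^2R)$, (7) follows.

*Case 2: $\sqrt n/\lambda_n\to\infty$.* This covers part (iii) of both theorems. Take the global minimizer $o_n:=M_n^\dagger e_n$. By (10) and Lemma 6, $u_n$ and $u_{m-1}$ are $O_{\mathbb P}(1)$. The linear term in (14) is then $O_{\mathbb P}(\lambda_n/\sqrt n)$, and (30) holds again. Thus $\|d_n-o_n\|_{M_n}^2=o_{\mathbb P}(1/n)$, which gives (8).

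*Case 3: A finite positive limit.* This covers part (ii) of both theorems. Put $N:=n$ and $t:=1$ in regime F, and $N:=\lambda^2$ in regime L. Let $U_N$ interpolate the points $(k/N,u_k)$ linearly. With $k=\lceil Nr\rceil$,
$$U_N'(r)=w(k/N)\Bigl[\frac{B_N(k/N)}{k/N}-R_k\sqrt N\,d_k\Bigr].$$

*(a) Every limit solves (4).* By (26), the $L^2$ norm of $U_N'$ is $O_{\mathbb P}(1)$ on compact subsets of $(0,\infty)$. By (16) and Lemma 6, $\operatorname{dist}(U_N(r),\mathcal K)\to0$ in probability for each $r$. Hence $(B_N,U_N,\sqrt n\,d_n)$ is tight. In any subsequential limit $(B,U,\bar d)$, the path $U$ is locally absolutely continuous and takes values in $\mathcal K$.

By (10) and (26), $U_N(r)-\xi_{\lceil Nr\rceil}\to0$ in probability, locally uniformly in $r$. For $\xi\in\mathcal K$, monotonicity gives
$$\langle R_kd_k,U_N(r)-\xi\rangle_\dagger\ge-\|d_k\|\bigl(\|U_N(r)-\xi_k\|+C\|R_k-R\|\,\|U_N(r)-\xi\|\bigr).$$
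Integrating and passing to the limit yields, for $0<s<s'$,
$$\|U(s')-\xi\|_\dagger^2-\|U(s)-\xi\|_\dagger^2\le2\int_s^{s'}w(r)\langle B(r)/r,U(r)-\xi\rangle_\dagger\,dr. \tag{31}$$
Differentiating (31) for a countable dense set of $\xi$ gives (4). Passing to the limit in $\langle\xi_n-\xi,d_n\rangle\ge0$ also gives
$$P\bar d\in N_{\mathcal K}(U(t))\cap\mathcal Y. \tag{32}$$

*(b) Uniqueness.* By monotonicity of $N_{\mathcal K}$, the $\dagger$-distance between two solutions of (4) with the same $B$ is nonincreasing.

In regime L, Lemma 5 gives $U(s)\to u^\circ$ in probability as $s\downarrow0$. Then (31) with $\xi=u^\circ$ gives $\|U(s)-u^\circ\|_\dagger\le\int_0^sw\|B(r)\|_\dagger r^{-1}dr$ a.s. This integral is finite, so $U(0+)=u^\circ$, which determines $U$.

In regime F, pass to the time $\log t$. The forcing in (4) becomes $c_0X$, where $c_0:=\tau/(\varpi\lambda)$ and $X(s):=e^{-s/2}B(e^s)$. Let $\bar\xi$ maximize $\|\cdot\|_\dagger$ on $\mathcal K$, so that
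$$\langle\bar\xi,u-\bar\xi\rangle_\dagger\le-\tfrac12\|u-\bar\xi\|_\dagger^2\quad\text{for }u\in\mathcal K.$$
The process $X$ is a stationary, ergodic Ornstein–Uhlenbeck process whose paths on a unit interval have full support in the continuous $\mathcal Y$-valued paths. So a.s., for every integer $j\ge1$, there are unit intervals arbitrarily far in the past on which $\|X-j\bar\xi\|_\dagger\le1$. On such an interval, every solution satisfies
$$\frac d{ds}\|U-\bar\xi\|_\dagger^2\le c_0\bigl(-j\|U-\bar\xi\|_\dagger^2+2\|U-\bar\xi\|_\dagger\bigr).$$
It therefore ends within $Ce^{-c_0j/2}+2/j$ of $\bar\xi$. Since distances do not increase and $j$ is arbitrary, any two solutions coincide.

In both regimes, $U$ is thus a.s. a function of $B$ that does not depend on the subsequence.

*(c) The error.* Let $Q_t(d):=d^\top Rd-2\langle B(t)/\sqrt t,d\rangle$. Replace $o$ by $o/\sqrt n$ in (14). The smallest admissible $\Delta_{n,\vartheta}$ is a continuous function of the coefficients of the resulting inequality, and these converge in law. In the limit, for all $o$,
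$$Q_t(\bar d)-Q_t(o)\le c_\vartheta\langle U(t)-U((1-\vartheta)t),o\rangle+\Delta_\vartheta(1+\|o\|^2), \tag{33}$$
where $c_\vartheta>0$ and $\Delta_\vartheta\to0$ in probability as $\vartheta\downarrow0$. For $o=\Pi((1-\vartheta)t)$, the inner product in (33) is non-positive, by the definition of the normal cone.

The process $\Pi$ is jointly measurable, with $\|\Pi(r)\|\le C\|B(r)\|/\sqrt r$. Almost every $t$ is therefore a Lebesgue point of $r\mapsto\Pi(r)\in L^1(\mathbb P)$. In regime F, uniqueness and Brownian scaling show that $\Pi(c\,\cdot)$ and $\Pi(\cdot)$ have the same law for every $c>0$. In that regime, every $t$ is thus a Lebesgue point.

At a Lebesgue point, $\Pi((1-\vartheta_j)t)\to\Pi(t)$ in probability along some $\vartheta_j\downarrow0$. Hence (33) gives $Q_t(P\bar d)\le Q_t(\Pi(t))$ a.s. By (32) and the strict convexity of $Q_t$ on $\mathcal Y$, $P\bar d=\Pi(t)$. Every subsequential limit has this law, which completes the proof. ∎

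## Appendix I: Proof of Corollary 1 and Proposition 1

*Corollary 1.* By Lemma 1, $\kappa=1$. By Lemmata 2 and 4, $x_n\to\theta_*$ and $\xi_n\to u_\infty\in\operatorname{ri}\mathcal C$ a.s. The remaining step is the standard identification argument [25].

For polyhedral $g$, the set $\partial g(x_n)$ is eventually a face of $\mathcal C$. It contains $\xi_n$, which is eventually in $\operatorname{ri}\mathcal C$, so the face is $\mathcal C$ itself.

For the block norm, the inactive blocks of $u_\infty$ have norm below one. The same eventually holds for $\xi_n$, which forces those blocks of $x_n$ to vanish.

For the nuclear norm, $u_\infty$ has exactly $\operatorname{rank}\theta_*$ singular values equal to one. Since $\xi_n$ has at least $\operatorname{rank}x_n$ of them, eventually $\operatorname{rank}x_n\le\operatorname{rank}\theta_*$.

In the last two cases, the reverse inclusion or inequality follows from $x_n\to\theta_*$. ∎

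*Proposition 1.* Suppose that $\tilde x_n-\hat\theta_n=o_{\mathbb P}(n^{-1/2})$. Optimality gives $\tilde\xi_n\in\partial g(\tilde x_n)$ with
$$t_n\tilde\xi_n=r_n-R_n\hat\theta_n+o_{\mathbb P}(n^{-1/2}).$$
Homogeneity of $g$ gives $\theta_*\in\mathcal S$ and $\langle\tilde\xi_n,\theta_*\rangle\to g(\theta_*)>0$ in probability. The residual $r_n-R_n\hat\theta_n$ is orthogonal to $\mathcal S$. Taking the inner product with $\theta_*$ therefore gives $t_n=o_{\mathbb P}(n^{-1/2})$, and hence $r_n-R_n\hat\theta_n=o_{\mathbb P}(n^{-1/2})$. However, the central limit theorem gives
$$n\|r_n-R_n\hat\theta_n\|_\dagger^2\Rightarrow\sigma^2\chi^2_{\operatorname{rank}R-\dim\mathcal S},$$
which is a contradiction. ∎
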